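# Equivalence of submodular approximation and Lagrangian relaxation for network revenue management with independent demands and unit consumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider network revenue management (RM) with independent demands, where a sale takes at most one unit of any resource. Kunnumkal and Talluri proved that the best separable approximation in the linear programming approach gives the same bound as the Lagrangian relaxation. We show that separability can be weakened to submodularity: every submodular solution of the Bellman inequalities lies above a single Lagrangian solution, in all states and periods. This is best possible, since any basis function that is not submodular improves the bound on some instance. We also treat group bookings and approximations that are additive over subnetworks. There the equivalence holds under a condition on the cycles of the network, and the condition is necessary if products confined to one subnetwork may be added freely. Finally, under unit consumption, the bound with one subnetwork of fixed size and separable terms elsewhere is given by a linear program of size polynomial in the network size, horizon and capacities. With arbitrarily many two-resource subnetworks it is NP-hard to compute.

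**Key words.** network revenue management, approximate dynamic programming, Lagrangian relaxation methods, submodularity.

---

A firm practising network RM receives a stream of requests for products, each of which needs a bundle of perishable resources, and must accept or reject each request when it arrives. The dynamic program for this problem has one state for each vector of remaining capacities, which is far too many for exact computation. Talluri and van Ryzin [14] describe the model and its applications.

Two methods give strong upper bounds. One imposes the Bellman inequalities on a restricted class of functions. The other divides the revenue of each product among its resources and lets each resource decide alone. Kunnumkal and Talluri [8, 9] show that, with independent demands and unit consumption, the two bounds are equal when the class consists of the separable functions. Separable functions ignore interactions between resources, so one would expect a class that captures interactions to do better.

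We determine when it does. All our results are for independent demands.

1. Under unit consumption, the equivalence extends from the separable functions to all submodular functions, and it holds state by state (Proposition 1). The separable functions have dimension one more than the total capacity, whereas the submodular functions form a full-dimensional cone among all functions on the state space. No larger convex cone containing the separable functions preserves the equivalence on all instances (Proposition 5).
2. With arbitrary integer consumption and an arbitrary partition into subnetworks, the equivalence holds under a cycle condition (Proposition 2). If the condition fails, so does the equivalence, for suitable data and suitable additional products confined to single subnetworks (Proposition 6).
3. Under unit consumption and on any network, the approximation with one arbitrary subnetwork and separable terms elsewhere equals a Lagrangian relaxation whose multipliers depend on the state of that subnetwork (Proposition 4). With many two-resource subnetworks the bound is NP-hard to compute, and so is the separable bound once products may use two units of a resource (Proposition 7).

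We review earlier work in §1 and define the bounds in §2. The equivalences are in §3 and the converse results in §4. The appendix contains the deferred proofs.

## 1 Relevant literature

Adelman [1] introduced the linear programming approach to network RM with affine functions, and Farias and Van Roy [5] considered separable concave functions. Topaloglu [15] proposed the Lagrangian relaxation with product- and time-specific multipliers. Our starting point is the equality of the separable and Lagrangian bounds, which is Proposition 2 of Kunnumkal and Talluri [8], published in [9]. Vossen and Zhang [17] reduce the separable program to a compact one whose variables are marginal probabilities, and our use of marginals is in the same spirit. Zhang, Samiedaluie and Zhang [19] give a product-based variant.

For general weakly coupled dynamic programs, Brown and Zhang [3] bound the difference between the two relaxations and give sufficient conditions for it to vanish. Nadarajah and Cire [12] strengthen the Lagrangian relaxation through a network representation of the linking constraints. Both papers concern approximations that are additive over the subproblems.

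The closest work on non-separable approximations is by Laumer and Barz [10], who group the resources into subnetworks. They obtain an exact compact program when one subnetwork carries an arbitrary function and the rest are linear, and they propose an approximate reduction in general. Proposition 4 extends their exact case from linear to arbitrary separable terms. Proposition 7 shows that the general case has no exact reduction constructible in polynomial time unless P = NP. Adelman, Barz and Olivares-Nadal [2] generate exponential ridge basis functions, and Proposition 1 identifies sign patterns with which these cannot improve on the Lagrangian bound.

Our tools are classical. Lemma 2 is the stop-loss decomposition for comonotonic sums (Dhaene et al. [4]). Lemma 3 is the uncrossing argument behind the Lovász extension [11]. Part (a) of Proposition 3 is a sandwich statement in the manner of Frank [6], with the separating function required to have Lagrangian form. Gluing distributions at a cut node, and building counterexamples from inconsistent cycles, are familiar from graphical models (Wainwright and Jordan [18]).

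## 2 Network revenue management

### 2.1 Notation

There are resources $i=1,\dots,m$, products $j=1,\dots,n$ and periods $t=1,\dots,\tau$. The initial capacities are $c\in\mathbb Z_+^m$, and the state space is $\mathcal R=\prod_i\{0,\dots,c_i\}$. Product $j$ earns $f_j\ge0$ and consumes the nonzero vector $a^j\in\mathbb Z_+^m$. In period $t$ at most one request arrives, independently of the past, and it is for product $j$ with probability $p_{jt}\ge 0$. We speak of *unit consumption* if every $a^j$ lies in $\{0,1\}^m$. This is the model of [8].

Let $\mathcal P$ be a partition of the resources into *subnetworks* $k=1,\dots,K$. We write $r_k$, $c_k$ and $a^j_k$ for the subvectors belonging to $k$, and $\mathcal R_k$ for its state space. Both $k\in j$ and $j\ni k$ mean that $a^j_k\neq0$. A product is *local* if it uses only one subnetwork. In the *singleton partition* each resource is its own subnetwork, and we use the index $i$ in place of $k$.

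Vectors are ordered componentwise, and a *chain* is a totally ordered set of vectors. Functions on a state space are real-valued, and we extend them by $-\infty$ to vectors with a negative component. We write $[x]^+=\max\{x,0\}$, $e^i$ for the $i$th unit vector, and $\mathbb 1_{[\cdot]}$ for an indicator.

### 2.2 Dynamic program

For a function $g$ on $\mathcal R$, let

$$
\begin{aligned}
(T_tg)(r)&=g(r)+\sum_jp_{jt}\,[f_j+g(r-a^j)-g(r)]^+\\
&=\Big(1-\sum_jp_{jt}\Big)g(r)+\sum_jp_{jt}\max\{g(r),\,f_j+g(r-a^j)\}.
\end{aligned}\tag{1}
$$

The value functions satisfy $V_t=T_tV_{t+1}$ with $V_{\tau+1}=0$. The second line of (1) shows that $T_t$ is monotone: $g\le g'$ implies $T_tg\le T_tg'$.

We call a sequence $W=(W_t)$ *feasible* if $W_{\tau+1}=0$ and

$$W_t\ge T_tW_{t+1}\qquad\text{for } t=1,\dots,\tau.$$

These Bellman inequalities are the constraints of the linear programming formulation of the dynamic program. By monotonicity, a feasible $W$ satisfies $W_t\ge V_t$ for all $t$.

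### 2.3 Value function approximations

A function is *additive* over $\mathcal P$ if it has the form $\sum_kv_k(r_k)$. It is *separable* if it is additive over the singleton partition. A function $g$ is *submodular* if

$$g(r\vee r')+g(r\wedge r')\le g(r)+g(r')\qquad\forall r,r'\in\mathcal R,$$

where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Separable functions satisfy this with equality. We consider three bounds:

$$
\begin{aligned}
V^{PL}&=\min\{W_1(c): W\text{ feasible, every }W_t\text{ separable}\},\\
V^{SM}&=\min\{W_1(c): W\text{ feasible, every }W_t\text{ submodular}\},\\
V^{SN}(\mathcal P)&=\min\{W_1(c): W\text{ feasible, every }W_t\text{ additive over }\mathcal P\}.
\end{aligned}
$$

The first is the piecewise-linear bound of [8]. The other two are at most $V^{PL}$.

### 2.4 Lagrangian relaxation

Let $\Lambda$ be the set of multipliers $\lambda_{kjt}\ge0$, defined for $k\in j$, with $\sum_{k\in j}\lambda_{kjt}=f_j$ for all $j$ and $t$. Given $\lambda\in\Lambda$, subnetwork $k$ solves its own RM problem with revenues $\lambda_{kjt}$:

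$$
\vartheta^\lambda_{kt}(r_k)=\vartheta^\lambda_{k,t+1}(r_k)+\sum_{j\ni k}p_{jt}\big[\lambda_{kjt}+\vartheta^\lambda_{k,t+1}(r_k-a^j_k)-\vartheta^\lambda_{k,t+1}(r_k)\big]^+,\tag{2}
$$

with $\vartheta^\lambda_{k,\tau+1}=0$. Put

$$V^\lambda_t(r)=\sum_k\vartheta^\lambda_{kt}(r_k),\qquad V^{LR}(\mathcal P)=\min_{\lambda\in\Lambda}V_1^\lambda(c).$$

For the singleton partition we write $V^{LR}$. Under unit consumption this is the bound of Topaloglu [15], in the normalization of [8, §2.4].

Sum (2) over $k$ and use the subadditivity of $[\cdot]^+$. This shows that $V^\lambda$ is feasible, so

$$V^{SM}\le V^{PL}\le V^{LR},\qquad V^{SN}(\mathcal P)\le V^{LR}(\mathcal P).\tag{3}$$

We need two standard properties of (2).

**Lemma 1.** *Each $\vartheta^\lambda_{kt}$ is nondecreasing. Under unit consumption and for the singleton partition, $\vartheta^\lambda_{it}(r_i)-\vartheta^\lambda_{it}(r_i-1)$ is nonincreasing in $r_i$.*

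*Proof.* Appendix. □

## 3 Equivalence of the non-separable approximations and the Lagrangian relaxation

Our main result is the following.

**Proposition 1.** *Assume unit consumption and take the singleton partition. If $W$ is feasible and every $W_t$ is submodular, there is $\lambda\in\Lambda$ such that*

$$V^\lambda_t(r)\le W_t(r)\qquad\text{for all }t\text{ and all }r\in\mathcal R.$$

*In particular, $V^{SM}=V^{PL}=V^{LR}$.*

No monotonicity or concavity is required of $W$. Because one $\lambda$ serves all states and periods, the three optimal values remain equal if $W_1(c)$ is replaced by any nonnegative combination of the values $W_t(r)$.

To illustrate, a concave function of $\beta\cdot r$ is submodular when $\beta\ge0$ or $\beta\le0$. Hence approximations of the form

$$\sum_iv_{it}(r_i)-\sum_h w_{ht}\exp(-\beta^h\cdot r),$$

with $w_{ht}\ge0$ and each $\beta^h$ of one sign, never improve on $V^{LR}$, however many terms they have. The freedom of signs allowed in [2] is therefore needed to go below $V^{LR}$.

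For the second result, form the bipartite *incidence graph* whose nodes are the subnetworks and the products, with an edge between $k$ and $j$ when $k\in j$.

**Cycle condition.** *Whenever a product $j$, a subnetwork $k$ and a product $j'$ are consecutive on a simple cycle of the incidence graph, $a^j_k=a^{j'}_k$.*

**Proposition 2.** *Allow arbitrary integer consumption, and suppose $\mathcal P$ satisfies the cycle condition. If $W$ is feasible and every $W_t$ is additive over $\mathcal P$, there is $\lambda\in\Lambda$ with $V_t^\lambda\le W_t$ for all $t$. In particular, $V^{SN}(\mathcal P)=V^{LR}(\mathcal P)$.*

The condition is automatic in the setting of [8], where every nonzero $a^j_i$ equals one. Local products lie on no cycle, so the condition also covers the following cases.

- The partition is into singletons, local products have arbitrary group sizes, and the other products have unit consumption. The single-resource value functions then need not be concave, whereas the proof in [8] uses concavity.
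- Each subnetwork has a gateway resource, and each non-local product using the subnetwork takes from it exactly one unit of the gateway and nothing else.
- A hotel sells single rooms for one or two nights, and the subnetworks are intervals of nights.

Both propositions follow from a statement about one period.

### 3.1 Splitting the revenues in one period

Fix $D\ge0$, weights $p_j\ge0$, numbers $\tilde f_j\ge-D$, and functions $\psi_{kj}:\mathcal R_k\to[-D,\infty]$ for $k\in j$. We think of $\psi_{kj}$ as the opportunity cost of product $j$ on subnetwork $k$. Define

$$
\Phi(r)=\sum_jp_j\Big[\tilde f_j-\sum_{k\in j}\psi_{kj}(r_k)\Big]^+,\qquad
\Pi^\lambda(r)=\sum_jp_j\sum_{k\in j}[\lambda_{kj}-\psi_{kj}(r_k)]^+ .
$$

Here $\lambda$ ranges over the nonempty compact convex set

$$L=\Big\{\lambda:\ \lambda_{kj}\ge-D,\ \ \sum_{k\in j}\lambda_{kj}=\tilde f_j\ \ \forall j\Big\}.$$

**Proposition 3.** *Let $G\ge\Phi$ on $\mathcal R$, and suppose that one of the following holds:*

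*(a) the partition is into singletons, every $\psi_{ij}$ is nonincreasing, and $G$ is submodular;*

*(b) the cycle condition holds, $\psi_{kj}=\psi_{kj'}$ whenever $a^j_k=a^{j'}_k$, and $G$ is additive over $\mathcal P$.*

*Then there is $\lambda\in L$ with $G\ge\Pi^\lambda$ on $\mathcal R$.*

#### 3.1.1 Intuition behind Proposition 3

The function $\Pi^\lambda$ exceeds $\Phi$ only at states where two subnetworks disagree about a product. If their opportunity costs rise and fall together, a suitable split of the revenue removes all disagreement. Now the mean of $\Pi^\lambda$ depends only on the marginal distributions of the subnetwork states. So we may rearrange any joint distribution to make the costs move together, provided that this does not raise the mean of $G$. Hypotheses (a) and (b) each permit such a rearrangement.

#### 3.1.2 Proof of Proposition 3

The first lemma splits the revenue, and the next two provide the rearrangements.

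**Lemma 2.** *Let $Z\subset[-D,\infty]^q$ be a finite chain, where $q\ge1$, and let $f\ge-D$ be real. There is $\lambda\in[-D,\infty)^q$ with $\sum_k\lambda_k=f$ and*

$$\sum_k[\lambda_k-z_k]^+=\Big[f-\sum_kz_k\Big]^+\qquad\forall z\in Z.$$

*Proof.* Add $(-D,\dots,-D)$ and $(\infty,\dots,\infty)$ to $Z$, which remains a chain. The first has coordinate sum at most $f$, and the second has sum greater than $f$. Let $z^-$ be the largest element with sum at most $f$, and let $z^+$ be its successor. By continuity, some real vector $\lambda$ with $z^-\le\lambda\le z^+$ has sum $f$. Every $z\in Z$ satisfies $z\le\lambda$ or $z\ge\lambda$, and the identity holds in both cases. □

**Lemma 3.** *Let $G$ be submodular and let $\pi$ be a distribution on $\mathcal R$. There is a distribution $\pi^*$, supported on a chain and with the same single-resource marginals as $\pi$, such that $\mathbb E_{\pi^*}G\le\mathbb E_\pi G$.*

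*Proof.* Consider the distributions that have the given marginals and give $G$ a mean of at most $\mathbb E_\pi G$. They form a nonempty compact set. Choose $\pi^*$ in it to maximize the mean of $(\sum_ir_i)^2$.

Suppose its support contains incomparable states $r$ and $r'$. Remove a small mass $\epsilon>0$ from each, and add $\epsilon$ to each of $r\wedge r'$ and $r\vee r'$. The marginals are unchanged, and the mean of $G$ does not increase. The coordinate sums of the two new states have the same total as before and are strictly further apart. So the mean of $(\sum_ir_i)^2$ strictly increases, a contradiction. □

**Lemma 4.** *Suppose the cycle condition holds and $\psi_{kj}=\psi_{kj'}$ whenever $a^j_k=a^{j'}_k$. Given a distribution on each $\mathcal R_k$, there is a distribution $\pi^*$ on $\mathcal R$ with these marginals such that, for each $j$,*

$$Z_j=\{(\psi_{kj}(r_k))_{k\in j}:\ \pi^*(r)>0\}\tag{4}$$

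*is a chain.*

*Proof.* We use induction on the number of products.

Suppose first that, for each $k$, all the functions $\psi_{kj}$ with $j\ni k$ equal one function $\psi_k$. We take $\psi_k=0$ if no product uses $k$, so this covers the case of no products. List $\mathcal R_k$ in nondecreasing order of $\psi_k$. Draw a single uniform variable $U$ on $(0,1)$, and let $r_k$ be the first state in the list at which the cumulative probability reaches $U$. The marginals are correct, and every $\psi_k(r_k)$ is nondecreasing in $U$. Hence each $Z_j$ is a chain.

Otherwise, some $k$ is used by products $j,j'$ with $a^j_k\ne a^{j'}_k$. A path from $j$ to $j'$ avoiding $k$ would complete a cycle that violates the condition. So the component $C$ containing $j$, in the graph with $k$ deleted, does not contain $j'$.

Consider the two subgraphs induced by $C\cup\{k\}$ and by the complement of $C$. They share only the node $k$, and every product lies in one of them together with all its neighbors. Each satisfies the cycle condition and has fewer products. Induction gives a suitable distribution for each, with the same marginal on $\mathcal R_k$. Draw $r_k$ from that marginal, and then draw the remaining states of the two parts independently from their conditional distributions given $r_k$. The result has all the required properties. □

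We now prove Proposition 3. The expression $\mathbb E_\pi[\Pi^\lambda-G]$ is continuous, convex in $\lambda\in L$, and linear in the distribution $\pi$ on $\mathcal R$. Both domains are compact and convex, so the minimax theorem [13] gives

$$\min_{\lambda\in L}\max_{r\in\mathcal R}\big(\Pi^\lambda(r)-G(r)\big)=\max_\pi\min_{\lambda\in L}\mathbb E_\pi[\Pi^\lambda-G].\tag{5}$$

Fix $\pi$. There is a distribution $\pi^*$ with the same subnetwork marginals such that $\mathbb E_{\pi^*}G\le\mathbb E_\pi G$ and every set (4) is a chain. In case (a) this follows from Lemma 3, because the $\psi_{ij}$ are nonincreasing. In case (b) it follows from Lemma 4, because the mean of an additive $G$ depends only on the marginals.

Apply Lemma 2 to $Z_j$ and $\tilde f_j$ for each $j$. We obtain $\lambda\in L$ with $\Pi^\lambda=\Phi$ on the support of $\pi^*$. Since $\Pi^\lambda$ is additive,

$$\mathbb E_\pi\Pi^\lambda=\mathbb E_{\pi^*}\Pi^\lambda=\mathbb E_{\pi^*}\Phi\le\mathbb E_{\pi^*}G\le\mathbb E_\pi G.$$

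As $\pi$ was arbitrary, the right side of (5) is nonpositive. A minimizer on the left side satisfies $\Pi^\lambda\le G$ everywhere. □

### 3.2 Proof of Propositions 1 and 2

We choose the multipliers backwards in time, starting from $V^\lambda_{\tau+1}=W_{\tau+1}=0$. Suppose that those for periods after $t$ have been chosen so that $V^\lambda_{t+1}\le W_{t+1}$. Monotonicity and feasibility give

$$T_tV^\lambda_{t+1}\le T_tW_{t+1}\le W_t.\tag{6}$$

In §3.1 take $D=0$, $p_j=p_{jt}$, $\tilde f_j=f_j$ and

$$\psi_{kj}(r_k)=\vartheta^\lambda_{k,t+1}(r_k)-\vartheta^\lambda_{k,t+1}(r_k-a^j_k),\qquad G=W_t-V^\lambda_{t+1}.$$

Lemma 1 gives $\psi_{kj}\ge0$, and (6) says that $\Phi\le G$.

In the setting of Proposition 1, $G$ is a submodular function minus a separable one, so it is submodular. The $\psi_{ij}$ are nonincreasing by Lemma 1. Thus hypothesis (a) holds. In the setting of Proposition 2, $G$ is additive and $\psi_{kj}$ depends on $j$ only through $a^j_k$. Thus hypothesis (b) holds.

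In either case Proposition 3 supplies nonnegative multipliers for period $t$, summing to $f_j$ for each product, with $\Pi^\lambda\le G$. By (2),

$$V^\lambda_t=V^\lambda_{t+1}+\Pi^\lambda\le W_t.$$

This completes the induction. The equalities between the bounds follow from (3). □

### 3.3 A polynomial-size formulation with one arbitrary subnetwork

Cycles through one distinguished subnetwork can be handled by letting the multipliers depend on its state. In this subsection we number the subnetworks $0,1,\dots,K$, with $K\ge1$, and write $s\in\mathcal R_0$ for the state of subnetwork $0$. Let $\mathcal J(s)=\{j:a^j_0\le s\}$, and abbreviate

$$\psi_{kjt}(r_k)=v_{k,t+1}(r_k)-v_{k,t+1}(r_k-a^j_k),\qquad v_{k,\tau+1}=0.$$

The program $(SLR)$ minimizes $\sum_{k=0}^Kv_{k1}(c_k)$ over real variables $v,\theta,\lambda$, subject to

$$v_{kt}(r_k)+\theta_{kts}\ge v_{k,t+1}(r_k)+\sum_{j\in\mathcal J(s),\,j\ni k}p_{jt}[\lambda_{kjts}-\psi_{kjt}(r_k)]^+\quad\forall t,s,\ k\ge1,\ r_k,\tag{7}$$

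$$v_{0t}(s)-\sum_{k\ge1}\theta_{kts}\ge v_{0,t+1}(s)+\sum_{j\in\mathcal J(s)}p_{jt}\Big[f_j-\sum_{k\in j,\,k\ge1}\lambda_{kjts}-\psi_{0jt}(s)\Big]^+\quad\forall t,s.\tag{8}$$

Terms with $a^j_k\not\le r_k$ vanish. Every other positive part can be replaced by a nonnegative variable bounded below by its argument. So $(SLR)$ is a linear program with $O(\tau n|\mathcal R_0|\sum_{k\ge1}|\mathcal R_k|)$ variables and constraints.

**Proposition 4.** *Suppose the incidence graph satisfies the cycle condition after node $0$ is deleted. Then the optimal value of $(SLR)$ is $V^{SN}(\mathcal P)$. Under unit consumption the hypothesis holds for every network and every choice of subnetwork $0$, provided the other subnetworks are singletons.*

*Proof.* Put $W_t=\sum_{k\ge0}v_{kt}$. If (7) and (8) hold, adding them and using the subadditivity of $[\cdot]^+$ shows that $W$ is feasible.

Conversely, let $W$ be feasible, and fix $t$ and $s$. For $j\in\mathcal J(s)$ put $\tilde f_j=f_j-\psi_{0jt}(s)$. Let $\mathcal J'$ consist of the products in $\mathcal J(s)$ that use some $k\ge1$. Apply Proposition 3(b) to subnetworks $1,\dots,K$ and products $\mathcal J'$, with weights $p_{jt}$, costs $\psi_{kjt}$, a sufficiently large $D$, and the additive function

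$$G(r)=W_t(s,r)-W_{t+1}(s,r)-\sum_{j\in\mathcal J(s)\setminus\mathcal J'}p_{jt}[\tilde f_j]^+.$$

Feasibility of $W$ gives $\Phi\le G$. We obtain multipliers $\lambda_{kjts}$, summing to $\tilde f_j$ for each $j\in\mathcal J'$, with $\Pi^\lambda\le G$.

For each $k\ge1$, let $\theta_{kts}$ be the least value satisfying (7), and choose a state $r_k$ at which (7) is tight. At this $r$ the inequality $\Pi^\lambda(r)\le G(r)$ is exactly (8), since the terms of (8) with $j\in\mathcal J'$ are zero.

The last assertion holds because all nonzero $a^j_k$ with $k\ge1$ then equal one. □

In the last case, when subnetwork $0$ has a fixed number of resources, the size of $(SLR)$ is polynomial in $m$, $n$, $\tau$ and the capacities.

## 4 Larger classes of approximations—failure of the equivalence

### 4.1 Basis functions that are not submodular

Fix the capacities $c$ and a function $\phi$ on $\mathcal R$. Let $V^\phi$ be the minimum of $W_1(c)$ over feasible sequences of the form

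$$W_t(r)=\sum_iv_{it}(r_i)+w_t\phi(r),\qquad w_t\ge0.$$

**Proposition 5.** *We have $V^\phi=V^{LR}$ for every unit-consumption instance with capacities $c$ if and only if $\phi$ is submodular.*

*Proof.* Appendix. □

Consequently, among convex cones containing the separable functions, the submodular cone is the largest for which the equivalence holds on all such instances. Also, $\phi$ and $-\phi$ are both submodular only when $\phi$ is separable. So if the weights $w_t$ are free in sign, every non-separable basis function improves the bound on some instance.

### 4.2 Partitions that violate the cycle condition

**Proposition 6.** *Suppose the consumption vectors and $\mathcal P$ violate the cycle condition. Then one can add local products and choose the horizon, capacities, revenues and probabilities so that $V^{SN}(\mathcal P)<V^{LR}(\mathcal P)$. If the original products have unit consumption, so do the added ones.*

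*Proof.* Appendix. □

Adding local products never affects the cycle condition. Propositions 2 and 6 therefore characterize the structures for which the equivalence holds for all data and all local products.

For example, take subnetworks $\{1,2\}$ and $\{3\}$, with one product using resources $1,3$ and another using resources $2,3$. The condition fails, so ordinary multipliers do not suffice in general. Proposition 4 still applies, which shows that state-dependent multipliers can give a strictly better bound.

### 4.3 Complexity of the approximations

In general, no enlargement of the set of multipliers yields an exact polynomial-time method unless P = NP.

**Proposition 7.** *The following are NP-hard to compute, even when every product uses at most two resources:*

*(a) $V^{SN}(\mathcal P)$, with unit consumption, unit capacities and two resources in each subnetwork;*

*(b) $V^{PL}$, with all capacities equal to two and all $a^j_i\in\{0,1,2\}$.*

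*Proof.* Appendix. □

## 5 Conclusions

With independent demands and unit consumption, the Lagrangian relaxation is optimal among all submodular solutions of the Bellman inequalities. An approximation that improves on it must therefore, in some period and state, give one resource a marginal value that increases with the stock of another. Subnetwork approximations can do this. They agree with their own Lagrangian relaxation under the cycle condition, and they are NP-hard to optimize in general.

We have not treated customer choice. Nor have we tested how much $(SLR)$ gains on practical instances, where the choice of the distinguished subnetwork is likely to matter.

## References

[1] Adelman, D. 2007. Dynamic bid prices in revenue management. *Operations Research* **55**(4) 647–661.

[2] Adelman, D., C. Barz, A. V. Olivares-Nadal. 2025. Dynamic basis function generation for network revenue management. arXiv:2502.16830.

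[3] Brown, D. B., J. Zhang. 2023. On the strength of relaxations of weakly coupled stochastic dynamic programs. *Operations Research*. doi:10.1287/opre.2022.2287.

[4] Dhaene, J., M. Denuit, M. J. Goovaerts, R. Kaas, D. Vyncke. 2002. The concept of comonotonicity in actuarial science and finance: theory. *Insurance: Mathematics and Economics* **31**(1) 3–33.

[5] Farias, V. F., B. Van Roy. 2007. An approximate dynamic programming approach to network revenue management. Working paper.

[6] Frank, A. 1982. An algorithm for submodular functions on graphs. *Annals of Discrete Mathematics* **16** 97–120.

[7] Garey, M. R., D. S. Johnson, L. Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* **1**(3) 237–267.

[8] Kunnumkal, S., K. Talluri. 2012. Equivalence of piecewise-linear approximation and Lagrangian relaxation for network revenue management. Barcelona GSE Working Paper 608.

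[9] Kunnumkal, S., K. Talluri. 2016. On a piecewise-linear approximation for network revenue management. *Mathematics of Operations Research* **41**(1) 72–91.

[10] Laumer, S., C. Barz. 2023. Reductions of non-separable approximate linear programs for network revenue management. *European Journal of Operational Research* **309**(1) 252–270.

[11] Lovász, L. 1983. Submodular functions and convexity. *Mathematical Programming: The State of the Art*. Springer, 235–257.

[12] Nadarajah, S., A. A. Cire. 2025. Self-adapting network relaxations for weakly coupled Markov decision processes. *Management Science*. doi:10.1287/mnsc.2022.01108.

[13] Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics* **8**(1) 171–176.

[14] Talluri, K. T., G. J. van Ryzin. 2004. *The Theory and Practice of Revenue Management*. Kluwer.

[15] Topaloglu, H. 2009. Using Lagrangian relaxation to compute capacity-dependent bid prices in network revenue management. *Operations Research* **57**(3) 637–649.

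[16] Topkis, D. M. 1998. *Supermodularity and Complementarity*. Princeton University Press.

[17] Vossen, T. W. M., D. Zhang. 2015. Reductions of approximate linear programs for network revenue management. *Operations Research* **63**(6) 1352–1371.

[18] Wainwright, M. J., M. I. Jordan. 2008. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning* **1**(1–2) 1–305.

[19] Zhang, R., S. Samiedaluie, D. Zhang. 2022. Product-based approximate linear programs for network revenue management. *Operations Research* **70**(5) 2837–2850.

## Appendix

### Proof of Lemma 1

Both claims follow by backward induction. Writing (2) in the second form of (1) shows that it preserves nondecreasing functions.

For the second claim, let $d(r)=\vartheta^\lambda_{i,t+1}(r)-\vartheta^\lambda_{i,t+1}(r-1)$, with $d(0)=\infty$, and assume that $d$ is nonincreasing. Let $H(z)=\sum_{j\ni i}p_{jt}[\lambda_{ijt}-z]^+$. Then $H$ is nonincreasing, and $z+H(z)$ is nondecreasing because $\sum_jp_{jt}\le1$. For $r\ge1$,

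$$\vartheta^\lambda_{it}(r)-\vartheta^\lambda_{it}(r-1)=\big(d(r)+H(d(r))\big)-H(d(r-1)).$$

The term in parentheses is nonincreasing in $r$, and $H(d(r-1))$ is nondecreasing in $r$. At $r=0$ the left side is $\infty$. □

### Proof of Proposition 5

If $\phi$ is submodular, then $V^{SM}\le V^\phi\le V^{PL}$, and Proposition 1 applies.

Suppose it is not. A function on a box of integers is submodular exactly when the defining inequality holds on every unit square (see [16]). So there are resources $i\ne l$ and a state $x$ with $x_i,x_l\ge1$ such that

$$\delta=\phi(x)+\phi(x-e^i-e^l)-\phi(x-e^i)-\phi(x-e^l)>0.$$

Let $N=\|c-x\|_1$ and $b=x_i+x_l-2$. Consider the following instance, with $M$ to be chosen.

| Periods | Requests | Revenue per sale |
|---|---|---|
| $1,\dots,N$ | $c_h-x_h$ sure requests for resource $h$ alone, for each $h$ | $M$ |
| $N+1$ | $i$ alone or $l$ alone, each with probability $1/2$ | $1$ |
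| $N+2$ | one sure request for $i$ and $l$ together | $1$ |
| last $b$ periods | $x_i-1$ sure requests for $i$ alone and $x_l-1$ for $l$ alone | $1$ |

*The Lagrangian bound.* Fix $\lambda\in\Lambda$, and let every resource accept all its local requests. Let each of $i$ and $l$ accept the joint product exactly when it received no request in period $N+1$. These policies respect the capacities. Each of the two resources accepts the joint product with probability $1/2$, and their multipliers for it sum to one. Hence

$$V^{LR}\ge MN+b+\tfrac32.$$

*A better feasible solution.* We use the fact, immediate from (1), that $T_t$ preserves separability in a period with only local requests.

For $t\ge N+3$ take $W_t=V_t$, which is separable. We have

$$V_{N+3}(r)=\min\{r_i,x_i-1\}+\min\{r_l,x_l-1\},\qquad V_{N+2}(r)=V_{N+3}(r)+\mathbb 1_{[r_i\ge x_i,\ r_l\ge x_l]}.$$

Let $Q=\{x,\ x-e^i,\ x-e^l,\ x-e^i-e^l\}$. This is a box, so the $\ell_1$ distance $d(r)$ from $r$ to $Q$ is separable. Let $\alpha$ be an affine function agreeing with $\phi$ at the three points of $Q$ other than $x$. Then $\phi(x)-\alpha(x)=\delta$. Put

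$$W_{N+2}=b+(\phi-\alpha)/\delta+M'd.$$

On $Q$ this equals $b+\mathbb 1_{[r=x]}$, which is $V_{N+2}$. Off $Q$ we have $d\ge1$. So $W_{N+2}\ge V_{N+2}=T_{N+2}W_{N+3}$ for large $M'$.

By (1), $(T_{N+1}W_{N+2})(x)=b+1$. The function $T_{N+1}W_{N+2}$ does not depend on $M$. We may therefore choose $M>0$ so large that the separable function

$$W_{N+1}(r)=b+1+M\|r-x\|_1$$

lies above it. For $t\le N$ put $W_t=T_tW_{t+1}$, which is again separable.

Starting from $c$, the state stays at or above $x$ during the first $N$ periods. Each sale earns $M$ and lowers $W_{N+1}$ by $M$. Hence $W_1(c)=MN+b+1$. The sequence $W$ is feasible and has the required form, with $w_{N+2}=1/\delta$ and all other weights zero. Thus $V^\phi\le V^{LR}-\frac12$. □

### Opening periods

The last two proofs use the same device to randomize the state. Suppose each subnetwork $k$ has a nonempty set $Q_k\subseteq\mathcal R_k$. Period $k$, for $k=1,\dots,K$, is its *opening period*. In it a state $x$ is drawn uniformly from $Q_k$, and a local product with consumption $c_k-x$ and revenue $M$ is requested. If $x=c_k$, there is no request.

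Let $\rho$ be the expected revenue from accepting all opening requests. Write $\mathbb E$ for the mean under the uniform distribution on $Q=\prod_kQ_k$.

**Lemma 5.** *(i) Every feasible $W$ satisfies $W_1(c)\ge\rho+\mathbb EW_{K+1}$.*

*(ii) Suppose only local products are requested after period $K+1$. If $g=\sum_kg_k(r_k)$ satisfies $g\ge V_{K+1}$ and $\max g_k-\min g_k\le M$ for all $k$, then $V^{SN}(\mathcal P)\le\rho+\mathbb Eg$.*

*Proof.* (i) We have $W_1\ge T_1\cdots T_KW_{K+1}$. The right side is the optimal value over the opening periods with terminal reward $W_{K+1}$. Starting from $c$, accepting every request earns $\rho$ and leaves the state uniform on $Q$.

(ii) Take $W_t=V_t$ for $t>K+1$, $W_{K+1}=g$, and $W_t=T_tW_{t+1}$ for $t\le K$. This sequence is feasible. It is additive because periods with only local requests preserve additivity. For $k\le K$ the operator $T_k$ changes only the $k$th summand. Since $M\ge\max g_k-\min g_k$, accepting the opening request is optimal. So $W_1(c)=\rho+\mathbb Eg$. □

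### Proof of Proposition 6

Take a shortest cycle that violates the condition, and write it as $j_1,k_1,j_2,k_2,\dots,j_q,k_q$, where $q\ge2$.

This cycle has no chord. Indeed, a chord between $j$ and $k$ would divide it into two shorter cycles. A violation at a subnetwork other than $k$ would survive in one of them. If the violation were at $k$, then $a^j_k$ would differ from the consumption on $k$ of at least one of its two cycle neighbors, again giving a shorter violating cycle.

Label the cycle so that the violation is at $k_q$. Put $a=a^{j_1}_{k_q}$ and $a'=a^{j_q}_{k_q}$. These are distinct and nonzero. Reversing the cycle if necessary, we may assume $a'\not\le a$.

*The instance.* The capacity of each $k_h$ is the componentwise maximum of the vectors consumed from it by its two neighbors on the cycle. Put $Q_{k_h}=\{0,c_{k_h}\}$ for $h<q$, and $Q_{k_q}=\{a,a'\}$. Every other subnetwork has enough capacity for any one product, and $Q_k=\{c_k\}$. The horizon has $K+2$ periods.

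- Periods $1,\dots,K$ are opening periods with $M=3q$.
- In period $K+1$, each $j_h$ is requested with probability $1/q$. Its revenue is $q$ for $h<q$ and $2q$ for $h=q$.
- In period $K+2$, there is a sure request for a new local product of $k_q$, with consumption $a'$ and revenue $q$.

All other request probabilities are zero. If the original products have unit consumption, so do the added ones.

*The approximation.* We have $V_{K+2}(r)=q\,\mathbb 1_{[r_{k_q}\ge a']}$. For $r\in Q$, let $y_h=\mathbb 1_{[r_{k_h}=c_{k_h}]}$ for $h<q$, and let $y_q=\mathbb 1_{[r_{k_q}=a]}$.

In state $a$, subnetwork $k_q$ can serve $j_1$ at no opportunity cost and cannot serve $j_q$. In state $a'$, it can serve $j_q$ at cost $q$, while $j_1$ is either infeasible or costs $q$. As there are no chords, on $Q$ we obtain

$$V_{K+1}-V_{K+2}=y_qy_1+\sum_{h=2}^{q-1}y_{h-1}y_h+y_{q-1}(1-y_q)\le\sum_{h=1}^{q-1}y_h.$$

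To check the inequality, bound $y_{h-1}y_h$ by $y_h$ when $y_q=1$, and by $y_{h-1}$ when $y_q=0$. Off $Q$ we have $V_{K+1}-V_{K+2}\le2q$. Therefore Lemma 5(ii) applies to

$$g(r)=V_{K+2}(r)+\sum_{h<q}\mathbb 1_{[r_{k_h}=c_{k_h}]}+2q\sum_k\mathbb 1_{[r_k\notin Q_k]},$$

and gives

$$V^{SN}(\mathcal P)\le\rho+\frac q2+\frac{q-1}2=\rho+q-\frac12.$$

*The Lagrangian bound.* Fix $\lambda\in\Lambda$, and start each subnetwork in period $K+1$ from the uniform distribution on $Q_k$. Use the following policies.

- For $h<q$, subnetwork $k_h$ accepts when it is full.
- Subnetwork $k_q$ accepts $j_1$ exactly in state $a$ and $j_q$ exactly in state $a'$. It accepts the last request if it can.
- Every other subnetwork accepts with probability $1/2$.

Each $j_h$, when requested, is accepted with probability $1/2$ by every subnetwork that it uses. The total expected revenue in period $K+1$ is therefore $\frac1{2q}\sum_hf_{j_h}=(q+1)/2$. The last request is served with probability $\frac12(1-\frac1q)$, which contributes $(q-1)/2$. Hence $\mathbb EV^\lambda_{K+1}\ge q$.

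Since $V^\lambda$ is feasible, Lemma 5(i) gives $V^{LR}(\mathcal P)\ge\rho+q>V^{SN}(\mathcal P)$. □

### Proof of Proposition 7

Computing the size $\kappa$ of a maximum cut in an unweighted graph is NP-hard [7]. Take a graph with vertices $1,\dots,K$ and at least one edge, and let $F$ be twice its number of edges. Create one subnetwork for each vertex.

- For (a), it has two resources and $c_k=(1,1)$. Put $a=(1,0)$ and $a'=(0,1)$.
- For (b), it has one resource and $c_k=2$. Put $a=1$ and $a'=2$. Here $V^{SN}(\mathcal P)=V^{PL}$.

Use opening periods with $Q_k=\{a,a'\}$ and $M=3F$. For each ordered pair $(k,l)$ of adjacent vertices, create a product that consumes $a$ from $k$ and $a'$ from $l$. It earns $2F$ and is requested in period $K+1$ with probability $1/F$. Finally, for each $k$, period $K+1+k$ has a sure request for a local product of $k$ with consumption $a'$ and revenue $F$. Thus

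$$V_{K+2}(r)=F\sum_k\mathbb 1_{[r_k\ge a']}.$$

Consider period $K+1$ and a state $r\in Q$. Product $(k,l)$ is infeasible unless $r_l=a'$, in which case its opportunity cost on $l$ is $F$. If $r_k=a$, its cost on $k$ is zero. If $r_k=a'$, it is infeasible in case (a) and costs a further $F$ in case (b). Its contribution to the sum in the first line of (1) is therefore one when $(r_k,r_l)=(a,a')$, and zero otherwise. Hence

$$V_{K+1}(r)=V_{K+2}(r)+\operatorname{cut}(r)\qquad\forall r\in Q,\tag{9}$$

where $\operatorname{cut}(r)$ counts the edges whose ends are in different states.

Off $Q$ we have $V_{K+1}-V_{K+2}\le2F$. Lemma 5(ii) therefore applies to $g=V_{K+2}+\kappa+2F\sum_k\mathbb 1_{[r_k\notin Q_k]}$, and gives

$$V^{SN}(\mathcal P)\le\rho+KF/2+\kappa.$$

For the reverse inequality, let $r\in Q$ represent a maximum cut. Obtain $r'$ by exchanging $a$ and $a'$ at every vertex, so that $r'$ represents the same cut. If $W$ is feasible and additive, then

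$$\mathbb EW_{K+1}=\tfrac12\big(W_{K+1}(r)+W_{K+1}(r')\big)\ge\tfrac12\big(V_{K+1}(r)+V_{K+1}(r')\big)=KF/2+\kappa.$$

The first equality uses additivity and the last uses (9). With Lemma 5(i) we conclude that

$$V^{SN}(\mathcal P)=\rho+KF/2+\kappa.$$

The instance and $\rho$ can be computed in polynomial time, so computing the bound determines $\kappa$. □
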